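# Exact Tail Index and Finite-Sample Risk of MSE-Tuned Ridge Estimation in Logit Models: When Does Tuning Control Extreme Realizations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearly separated samples produce very large coefficient estimates in logit models. Iwasawa (2025) proposes to control them with a generalized ridge estimator whose penalty minimizes a Stein-type estimate of mean squared error (MSE). We ask whether the tuned estimator itself has finite MSE. For the binary logit model with $k$ continuous covariates, under ordinary or Hessian-based weighting, we show that its tail probability has exact order $t^{-\max\{2,5-k\}}$. Its MSE is therefore finite with one or two covariates and infinite with three or more, however large the sample. This holds for every true parameter and target, with or without an intercept, and even if separated samples are discarded. The negative conclusion extends to covariate-based weighting and to the multinomial logit model. We also determine the tail index when the trace term of the criterion is multiplied by a constant. Below a critical multiplier the risk is infinite, and above it the tuned estimator attains the first-order efficient risk. Replacing the factor 2 in Stein's formula by the number of parameters is always enough.

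*Keywords:* existence of moments, Hauck–Donner effect, near separation, oracle risk, Stein's unbiased risk estimate

## 1 Introduction

The MSE of a likelihood-based estimator can be determined by a small set of samples in which the likelihood is almost flat. In logit models, these are samples in which a hyperplane nearly separates the outcomes. A fixed ridge penalty removes the problem. A data-driven penalty need not, because the selector may choose almost no regularization in those same samples.

Iwasawa (2025) selects the penalty by minimizing a plug-in version of Stein's unbiased risk estimate (SURE), and reports that this makes extreme realizations much less frequent. The accompanying theorem concerns $R(\hat\lambda)$, the fixed-penalty risk function evaluated at the selected penalty. That quantity leaves out the dependence between the penalty and the sample to which it is applied. In this paper, we study the risk of the estimator that is actually reported.

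Two difficulties arise. First, the relevant samples lie outside the reach of stochastic expansions. Second, in these samples the estimated squared bias and the estimated variance diverge at the same rate. The behavior of the selector thus depends on numerical constants as well as on orders of magnitude.

We resolve both by reducing the problem to a question about very small data sets: how large can the Wald statistic be in a one-covariate logit regression with $m$ observations? Near separation, only the observations close to the dividing hyperplane carry information. The selector permits an extreme estimate when they produce a Wald statistic above one. This takes four observations without an intercept and five with one. With three or more covariates, that many observations lie within distance $1/t$ of a hyperplane with probability at least of order $t^{-2}$, which makes the MSE infinite.

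The reduction gives matching upper and lower tail bounds for a family of selectors. It also identifies how much the criterion must be changed to make the tuned estimator risk consistent.

Section 2 discusses earlier work, and Section 3 defines the estimator. Section 4 gives its tail index, and Section 5 treats risk consistency. Section 6 draws practical implications, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Literature

Ridge estimation of logit models is studied by le Cessie and van Houwelingen (1992) and Blagus and Goeman (2020). The closest work is Iwasawa (2025), from which we take the estimator, the criterion, the search range and the weighting schemes.

For SURE (Stein, 1981), Abadie and Kasy (2019) prove uniform risk consistency of tuned shrinkage estimators of many means. Lucka et al. (2018) show that coefficient-risk estimates deteriorate in ill-posed linear problems, and find numerically that they often select very small penalties. Šinkovec et al. (2021) document by simulation that tuned ridge logistic regression can have very large MSE. To our knowledge, the tail index of the SURE-tuned logit estimator has not been determined. Inflating a degrees-of-freedom term is a familiar safeguard in smoothing (Kim and Gu, 2004). Our contribution on this point is the exact amount required.

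Separation is characterized by Albert and Anderson (1984). Candès and Sur (2020) locate the phase transition for existence of the maximum likelihood estimator (MLE), and Chardon et al. (2024) give high-probability guarantees for it. Such guarantees exclude the rare samples that decide whether moments exist. Karakuş and Eyüpoğlu (2026) obtain tail indices of posterior distributions given a separated sample. Their tails come from the prior, whereas ours come from sampling. Our question is closer in spirit to the existence of moments of simultaneous equations estimators (Kinal, 1980).

Methodologically, we build on the observation of Hauck and Donner (1977) that a logit Wald statistic need not grow with the estimate. The upper bound also uses two standard devices: a basis of maximal volume, as in Auerbach's lemma, and the control of near singularity through the distance of one column from the span of the others.

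## 3 Setup and Tuned Ridge Estimator

Let $(Y_i,X_i)\in\{-1,1\}\times\mathbb R^k$, $i=1,\dots,N$, be i.i.d. with
$$
P(Y_i=y\mid X_i)=\sigma\{y(a_0+X_i'\theta_0)\},\qquad \sigma(z)=(1+e^{-z})^{-1}.
$$
Set $d=1$ if the intercept is estimated, and $d=0$ if it is known to be zero. The number of parameters is $p=k+d$. Let $x_i=(1,X_i')'$ if $d=1$ and $x_i=X_i$ if $d=0$. The negative log-likelihood is
$$
\ell(\vartheta)=\sum_{i=1}^N\log\{1+\exp(-Y_ix_i'\vartheta)\},\qquad \vartheta\in\mathbb R^p .
$$
Only slopes are penalized. We write $L(\theta)$ for $\ell$ minimized over the intercept, so that $L=\ell$ when $d=0$.

Let $\mathcal E$ be the event that $\ell$ has a unique minimizer $\hat\vartheta$. On $\mathcal E$, let $\hat\theta$ be its slope part and let $H=\nabla^2L(\hat\theta)$. Thus $H^{-1}$ is the usual covariance estimate for the slopes. For a fixed target $\theta_*$ and a positive definite weighting matrix $A$, define
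$$
\hat\theta_\mu=\arg\min_\theta\Big\{L(\theta)+\frac\mu2(\theta-\theta_*)'A(\theta-\theta_*)\Big\}. \tag{1}
$$
In the notation of Iwasawa (2025), $\mu=2N\lambda$ and $A=\Lambda'\Lambda$.

Put $b=\hat\theta-\theta_*$ and $B_\mu=(H+\mu A)^{-1}H$. For a multiplier $\kappa>0$, let $\hat\mu$ be a measurable minimizer of
$$
\hat R_\kappa(\mu)=\|(I-B_\mu)b\|^2+2\kappa\,\mathrm{trace}\{(H+\mu A)^{-1}\},\qquad 0\le\mu\le\mu_{\max}=\frac{2}{r^2\iota_{\min}(A)}. \tag{2}
$$
Here $r>0$ is fixed and $\iota_{\min}$ denotes the smallest eigenvalue. The case $\kappa=1$ is the MSE-based selector of Iwasawa (2025), applied to $L$ over the search range recommended there.

The tuned estimator is $\tilde\theta=\hat\theta_{\hat\mu}$. Off $\mathcal E$ the criterion is undefined, and we set every estimator equal to $\theta_*$. Separated samples therefore contribute nothing to the tails below.

**Example 1 (Weighting schemes).** Ordinary ridge uses $A=I$, Hessian-based weighting uses $A=H$, and covariate-based weighting uses $A=N^{-1}\sum_iX_iX_i'$. Multiplying $A$ by a positive scalar does not change $\tilde\theta$.

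## 4 Finite-Sample Tail Behavior

**Notation.** For a real number $z_i$, write $q_i=\sigma(-z_i)$ and $w_i=q_i(1-q_i)$. Let $\|v\|_H^2=v'Hv$, and let $e_1$ be the first unit vector. Positive constants $c,C$ may change from line to line. They do not depend on $t$, and they depend on $N$ only where indicated.

**Assumption 1.** $X_i$ has a density $f$ that satisfies $f(x)\le Ce^{-c\|x\|}$ and is bounded away from zero near the origin.

**Assumption 2.** Either $A=H$, or $A$ is a continuous function of $(X_1,\dots,X_N)$ that is positive definite whenever these vectors span $\mathbb R^k$.

Assumption 1 covers every nondegenerate Gaussian design. Assumption 2 covers all three schemes in Example 1 and every fixed positive definite matrix. Both are maintained throughout.

### 4.1 The Largest Wald Statistic

A *configuration* of size $n$ is a collection $(z_i,y_i)\in\mathbb R\times\{-1,1\}$, $i\le n$, satisfying
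$$
\sum_iq_iz_i=0,\qquad d\sum_iq_iy_i=0. \tag{3}
$$
Its *Wald value* is
$$
W=\min_{a\in\mathbb R}\sum_iw_i(z_i+d\,a\,y_i)^2 .
$$
Let $\omega_m$ be the supremum of $W$ over configurations of size at most $m$. It depends only on $m$ and $d$.

Equations (3) say that the logit regression of $y_i$ on the single covariate $s_i=y_iz_i$ has fitted slope one and intercept zero, and $W$ is the squared $t$-ratio of that slope. Conversely, the fitted margins of any one-covariate logit regression form a configuration whose Wald value is its squared $t$-ratio. Hence $\omega_m$ is the supremum of the Wald statistic over data sets with at most $m$ observations.

**Lemma 1.** *Let $\phi_*=\max_zz^2\sigma'(z)=0.4392\ldots$*

1. *For $m\ge2$, $\ \phi_*(m-1-2d)\le\omega_m\le\min\{\phi_*m,\ 0.4992(m-1)\}$.*
2. *$\omega_{3+d}<1<\omega_{4+d}$, and $\omega_{6+d}>2$.*

### 4.2 Tail Index of the Estimator

The following theorem shows that these numbers govern the tail of the tuned estimator in every dimension.

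**Theorem 1.** *Let $N>m\ge p+1$.*

1. *If $\omega_m>\kappa$, there is $c_N>0$ such that, for all $t\ge1$,*
$$P(\|\tilde\theta-\theta_*\|>t)\ge c_N\,t^{-(m-p+1)}.$$
2. *Let $A=I$ or $A=H$. If $m=p+1$ or $\omega_{m-1}<\kappa$, then, for all $t\ge1$,*
$$P(\|\tilde\theta-\theta_*\|>t)\le CN^C\,t^{-(m-p+1)}.$$

Suppose $\kappa$ is not one of the numbers $\omega_n$, and let $m(\kappa)=\min\{n:\omega_n>\kappa\}$. Both parts then apply with $m=\max\{p+1,m(\kappa)\}$. For $A=I$ or $A=H$, the tail has exact order $t^{-\alpha}$, where
$$
\alpha=\max\{2,\ m(\kappa)-p+1\}. \tag{4}
$$

The exponent has a geometric meaning. A hyperplane can be passed through any $p-1$ observations, and each further observation within distance $1/t$ costs a factor $1/t$ in probability. A tuned estimate of size $t$ requires $\max\{p+1,m(\kappa)\}$ such observations.

By Lemma 1, $m(1)=4+d$. This answers the question posed in the introduction.

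**Corollary 1.** *Let $\kappa=1$ and $N\ge k+5$. If $A=I$ or $A=H$, then*
$$
P(\|\tilde\theta-\theta_0\|>t)\asymp t^{-\max\{2,\,5-k\}}\qquad(t\to\infty),
$$
*and $E\|\tilde\theta-\theta_0\|^2<\infty$ if and only if $k\le2$. If $k\ge3$, the risk is infinite for every weighting in Assumption 2.*

**Remark 1.** The index does not depend on $N$, $\theta_0$, $\theta_*$, $r$ or $f$. In particular, a correctly specified target does not make the risk finite, and neither does a wider search range.

The simulations of Iwasawa (2025) use a multinomial logit model with eight covariates. The lower bound extends to multinomial models. Take $J\ge3$ categories, with linear predictors $a_j+X_i'\theta_j$ for $j<J$ and zero for category $J$. Define (1) and (2) for the stacked slopes, with all intercepts profiled out.

**Proposition 1.** *In the multinomial logit model, let $N>(J-1)(k+2)$ and $\kappa<\omega_{k+2}$, where $\omega_{k+2}$ is computed with $d=1$. Then $P(\|\tilde\theta-\theta_*\|>t)\ge c_Nt^{-2}$ for $t\ge1$. In particular, the risk is infinite when $\kappa=1$ and $k\ge3$.*

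## 5 Risk Consistency of the Tuned Estimator

We return to the binary model. Let $\Sigma$ be the slope block of the inverse Fisher information for one observation. Because the upper bound in Theorem 1 is polynomial in $N$, it also controls the risk in large samples.

**Theorem 2.**

1. *If $\kappa<\omega_{p+1}$, then $E\|\tilde\theta-\theta_0\|^2=\infty$ for every $N>p+1$.*
2. *If $\kappa>\omega_{p+1}$, and $A=I$ or $A=H$, then*
$$N\,E\|\tilde\theta-\theta_0\|^2\to\mathrm{trace}(\Sigma).$$
*For $A=I$, moreover,*
$$
\frac{E\|\tilde\theta-\theta_0\|^2}{\inf_{0\le\mu\le\mu_{\max}}E\|\hat\theta_\mu-\theta_0\|^2}\to1 .
$$

For ordinary ridge the oracle risk is always finite. The ratio of actual risk to oracle risk is thus infinite below the critical multiplier $\omega_{p+1}$, and tends to one above it.

**Remark 2.** Theorem 2 does not contradict Theorem 3 of Iwasawa (2025). That result concerns $R(\hat\lambda)$, and it assumes sixteen finite moments of the MLE. The samples constructed in Appendix C make the MLE as large in order as the tuned estimator, so that assumption fails here.

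## 6 Practical Guidance

### 6.1 The Choice of the Multiplier

Lemma 1 gives $\omega_{p+1}<p/2$. With $A=I$ or $A=H$, replacing the factor 2 in SURE by $p$ therefore yields finite risk and risk consistency. More generally, $\kappa\ge(p+j)/2$ gives a tail of order at most $t^{-(j+3)}$ for each integer $j\ge0$, provided $N>p+j+2$. The order of this correction cannot be reduced, since $\omega_{p+1}/p\to\phi_*$.

### 6.2 The Choice of the Search Set

A second remedy is to restrict the search to $[g\mu_{\max},\mu_{\max}]$ for a fixed $g\in(0,1)$. Comparing the objective in (1) at $\tilde\theta$ and $\theta_*$ gives $\|\tilde\theta-\theta_*\|^2\le r^2L(\theta_*)/g$, so all moments are finite. A grid of fixed positive fractions of $\mu_{\max}$ imposes such a floor implicitly. The finiteness of the risk is then guaranteed by the grid, whatever the criterion. If the grid also contains zero, the problem returns with a doubled threshold.

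**Proposition 2.** *Let $A=H$, and minimize (2) over $\{0,g_1\mu_{\max},\dots,g_n\mu_{\max}\}$, where $n\ge1$ and the $g_j\in(0,1]$ are fixed. Then Theorem 1 holds with $\kappa$ replaced by $2\kappa$ in its conditions. For $\kappa=1$ and $N\ge k+6$, the risk is infinite when $k\ge5$, and for $d=0$ the tail index is $\max\{2,7-k\}$.*

## 7 Conclusion

With ordinary or Hessian-based weighting, the MSE-tuned ridge estimator has finite MSE in the binary logit model exactly when there are at most two covariates. The boundary is set by the largest Wald statistic that a few observations can produce. The same quantity gives the critical inflation of the criterion above which risk consistency is restored.

These results are compatible with the reductions in extreme realizations seen in simulations. They identify the exponent of the tail, while its constant may be very small when near separation is unlikely. Three cases remain open: matching upper bounds for covariate-based weighting, the exact index in multinomial models, and the boundary multipliers $\kappa=\omega_m$.

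## Appendix A: Proof of Lemma 1

Write $\phi(z)=z^2\sigma'(z)$ and $\psi(z)=z\sigma(-z)$. We use the following one-variable facts.

- $\phi$ is even and increases on $[0,z_*]$ to its maximum $\phi_*<0.4393$, where $z_*=2.399\ldots$
- $\psi$ increases from $-\infty$ to its maximum $\psi_*<0.2785$ at $1.278\ldots$, and then decreases to zero.
- $\phi(z)=(z^2/\sinh|z|)\,|\sigma(-z)-\tfrac12|\le1.11\,|\sigma(-z)-\tfrac12|$.

**Upper bounds.** Clearly $W\le\sum_i\phi(z_i)\le\phi_*m$. For $z\le0$, we have $\phi(z)=|\psi(z)|\,\psi(|z|)\le\psi_*|\psi(z)|$. Since $\sum_i\psi(z_i)=0$,
$$
W\le\sum_{z_i>0}\{\phi(z_i)+\psi_*\psi(z_i)\}.
$$
Monotonicity bounds each summand as follows.

| Range of $z$ | $\phi\le$ | $\psi\le$ | $\phi+\psi_*\psi\le$ |
|---|---|---|---|
| $[0,2]$ | 0.4200 | 0.2785 | 0.4976 |
| $[2,2.15]$ | 0.4320 | 0.2385 | 0.4985 |
| $[2.15,2.25]$ | 0.4367 | 0.2244 | 0.4992 |
| $[2.25,\infty)$ | 0.4393 | 0.2146 | 0.4991 |

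Thus
$$
W\le0.4992\,\#\{i:z_i>0\}. \tag{5}
$$
At most $m-1$ margins are positive, which proves the upper bound. In particular, $\omega_3<1$.

**Lower bounds.** For $d=0$, put $m-1$ margins at $z_*$ and choose the last to satisfy (3). Then $W\ge\phi_*(m-1)$, so $\omega_4>1$ and $\omega_6>2$.

For $d=1$ and $m\ge3$, put $n=m-2$ margins at $z_*$. Give $\lceil n/2\rceil$ of them the label $1$ and the rest the label $-1$. Their contribution to $\sum_iq_iy_i$ is some $\delta\in\{0,\sigma(-z_*)\}$. Add two observations with $(q,y)=(v,1)$ and $(v+\delta,-1)$. The second equation in (3) then holds, and the first becomes
$$
v\,\mathrm{logit}(v)+(v+\delta)\,\mathrm{logit}(v+\delta)=n\psi(z_*).
$$
The left side is negative for small $v>0$ and tends to infinity as $v\uparrow1-\delta$, so a solution exists. Keeping only the first $n$ terms in $W$ gives $W\ge\phi_*(n-1/n)\ge\phi_*(m-3)$. In particular, $\omega_5\ge8\phi_*/3>1$ and $\omega_7\ge24\phi_*/5>2$.

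**The bound $\omega_4<1$ for $d=1$.** By (5), it suffices to consider $z_1,z_2,z_3>0$ and $z_4=-\bar z\le0$. Reversing all labels if necessary, take $y_4=-1$. Since $q_4\ge1/2$ and $q_1,q_2,q_3<1/2$, (3) forces at least two labels to equal $1$.

Suppose exactly two do, say $y_1=y_2=1$. Then $q_1+q_2=q_3+q_4$, and
$$
\phi(z_1)+\phi(z_2)+\phi(z_4)\le1.11\{(1-q_1-q_2)+(q_4-\tfrac12)\}=1.11(\tfrac12-q_3).
$$
Hence $W\le0.555+\phi_*<0.995$.

Suppose instead that $y_1=y_2=y_3=1$. By (3), $\bar z$ is the $q$-weighted mean of $z_1,z_2,z_3$. Also $\bar z\sigma(\bar z)\le3\psi_*$, which gives $\bar z<1.12$. Taking $a=-\bar z$ yields
$$W\le\sum_{i\le3}w_i(z_i-\bar z)^2.$$
A term with $z_i\le\bar z$ is at most $\bar z^2/4$, and there is at least one such term. A term with $z_i>\bar z$ is at most $\min\{\phi_*,4e^{-2-\bar z}\}$, using $w_i\le e^{-z_i}$ for the second bound. If $\bar z\le0.6$, then $W\le0.09+2\phi_*<0.97$. If $0.6<\bar z<1.12$, every term is below $0.32$, so $W<0.96$. ∎

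## Appendix B: Proof of the Upper Bound

Let $A=I$ or $A=H$. On $\mathcal E$, define the effective penalty $\nu=\hat\mu\,\iota_{\min}(A)$. We show that a small $\nu$ forces several observations close to a hyperplane, and then bound the probability of that event.

**Lemma B.1.** *We have $\nu>0$. Moreover, either $\nu=2/r^2$ or*
$$
\|\hat\theta-\theta\|_H\ge\sqrt\kappa-\sqrt\nu\,\|\theta-\theta_*\|\quad\text{for all }\theta\in\mathbb R^k. \tag{6}
$$

*Proof.* If $\hat\mu=\mu_{\max}$, then $\nu=2/r^2$. Otherwise $\hat R_\kappa'(\hat\mu)\ge0$. We find $h,\Delta>0$ such that
$$
\min(h,\nu)\Delta^2\ge\kappa,\qquad\|\hat\theta-\theta\|_H\ge\sqrt h\,(\Delta-\|\theta-\theta_*\|)\quad\text{for all }\theta. \tag{7}
$$

For $A=H$, put $\tau=\mu/(1+\mu)$. Then
$$
\hat R_\kappa=\tau^2\|b\|^2+2\kappa(1-\tau)\,\mathrm{trace}(H^{-1}). \tag{8}
$$
At $\hat\mu$ we therefore have $\tau\|b\|^2\ge\kappa/\iota_{\min}(H)$. Since $\tau\le\min(1,\hat\mu)$, (7) holds with $h=\iota_{\min}(H)$ and $\Delta=\|b\|$.

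For $A=I$, let $h_j$ be the eigenvalues of $H$, and let $b_j$ be the coordinates of $b$ in a corresponding orthonormal eigenbasis. Then
$$
\hat R_\kappa'(\mu)=2\sum_j\frac1{(h_j+\mu)^2}\Big(\frac{\mu h_j}{h_j+\mu}\,b_j^2-\kappa\Big).
$$
Some summand is nonnegative at $\hat\mu$, so (7) holds with $h=h_j$ and $\Delta=|b_j|$.

Now (7) gives $\nu>0$, $\sqrt h\,\Delta\ge\sqrt\kappa$ and $1/\Delta\le\sqrt{\nu/\kappa}$. Whenever the right side of (6) is positive, it is therefore at most $\sqrt h\,\Delta(1-\|\theta-\theta_*\|/\Delta)$. This proves (6). ∎

**Lemma B.2.** *Suppose $m=p+1$ or $\omega_{m-1}<\kappa$. There are constants $\nu_0>0$ and $C$, independent of $N$, with the following property. If (6) holds for some $\nu\in(0,\nu_0]$, then there are a unit vector $u$ and a scalar $a$ such that $|da+u'X_i|\le CN\sqrt\nu$ for at least $m$ indices $i$.*

*Proof.* Put $\xi_i=Y_ix_i$ and $z_i=\xi_i'\hat\vartheta$. The score equation is $\sum_iq_i\xi_i=0$, so the pairs $(z_i,Y_i)$ satisfy (3). Since $\ell(\hat\vartheta)\le N\log2$, every $z_i\ge-N$. If $v\in\mathbb R^p$ has slope part $v_s$, profiling gives
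$$
\|v_s\|_H^2\le\sum_iw_i(\xi_i'v)^2. \tag{9}
$$

It suffices to find $\vartheta^\circ\in\mathbb R^p$, with slope part $\theta^\circ$, such that
$$
\|\hat\theta-\theta^\circ\|_H\le\sqrt\kappa/2,\qquad|\xi_i'\vartheta^\circ|\le CN\ \text{ for at least } m\text{ indices}. \tag{10}
$$
Indeed, (6) then gives $\|\theta^\circ-\theta_*\|\ge\frac12\sqrt{\kappa/\nu}$. For small $\nu_0$ this implies $\|\theta^\circ\|\ge\frac14\sqrt{\kappa/\nu}$, and we divide $\vartheta^\circ$ by $\|\theta^\circ\|$.

*Case 1: $\omega_{m-1}<\kappa$.* We claim that there is $\delta>0$ with the following property. If at most $m-1$ pairs $(z_i,y_i)$ satisfy each equation in (3) to within $\delta$, then
$$\sum_iw_i(z_i+day_i)^2\le\kappa-\delta\quad\text{for some }|a|\le1/\delta.$$

If not, take counterexamples with $\delta\to0$, and pass to a subsequence with fixed size and labels. The margins are bounded below, because $\psi\le\psi_*$ and $\psi(-\infty)=-\infty$. Along a further subsequence, each converges to a finite limit or to $+\infty$. Those tending to $+\infty$ contribute nothing in the limit, either to (3) or to the displayed sum at a fixed $a$. The others converge to a configuration, possibly empty. Its optimal $a$ gives a limiting sum of at most $\omega_{m-1}<\kappa$, a contradiction.

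Choose $K=C(1+\log N)$ so that
$$
N\sup_{z>K}\{(1+z)\sigma(-z)+\sigma'(z)(z+1/\delta)^2\}\le\delta/2 .
$$
Suppose fewer than $m$ of the fitted margins are at most $K$. They satisfy (3) to within $\delta$, so the claim and (9) give $\|\hat\theta\|_H^2\le\kappa-\delta/2$. For small $\nu_0$, this contradicts (6) at $\theta=0$. Hence at least $m$ margins lie in $[-N,K]$, and (10) holds with $\vartheta^\circ=\hat\vartheta$.

*Case 2: $m=p+1$.* Some margin is nonpositive, say $z_1$, so $q_1\ge1/2$. The design has full rank on $\mathcal E$, and $\xi_1$ is a linear combination of the other $\xi_j$ by the score equation. Thus $\xi_2,\dots,\xi_N$ span $\mathbb R^p$.

Choose a set $\mathcal I\subset\{2,\dots,N\}$ of size $p$ that maximizes $|\det(\sqrt{q_i}\,\xi_i)_{i\in\mathcal I}|$. Let $(v_i)_{i\in\mathcal I}$ be the dual basis of $(\xi_i)_{i\in\mathcal I}$. Cramer's rule and maximality give
$$\sqrt{q_j}\,|\xi_j'v_i|\le\sqrt{q_i}\qquad(j\ge2).$$
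The score equation then gives $|\xi_1'v_i|\le2N\sqrt{q_i}$. Since $w_1\le1/4$ and $w_j\le q_j$,
$$
\sum_jw_j(\xi_j'v_i)^2\le2N^2q_i .
$$
Choose $K=C(1+\log N)$ so that $2Np\sup_{z>K}ze^{-z/2}\le\sqrt\kappa/2$, and set
$$
\vartheta^\circ=\hat\vartheta-\sum_{i\in\mathcal I:\,z_i>K}z_iv_i .
$$
Because $q_i\le e^{-z_i}$, (9) gives the first part of (10). For $i\in\mathcal I$, the margin $\xi_i'\vartheta^\circ$ is either zero or equal to $z_i\in[-N,K]$. Finally, $|\xi_1'\vartheta^\circ|\le N+\sqrt\kappa/2$. Thus (10) holds on $\mathcal I\cup\{1\}$. ∎

**Lemma B.3.** *Let $D=1+\max_i\|X_i\|$, $m\ge p$ and $\varepsilon>0$. The probability that some unit vector $u$ and scalar $a$ satisfy $|da+u'X_i|\le\varepsilon D$ for at least $m$ indices is at most $CN^{m+1}\varepsilon^{m-p+1}$.*

*Proof.* Fix the index set $\mathcal I$, for which there are at most $N^m$ choices, and a coordinate $j$ with $|u_j|\ge k^{-1/2}$. In the $m\times p$ design matrix indexed by $\mathcal I$, the column of covariate $j$ is within $\sqrt{km}\,\varepsilon D$ of the span of the other $p-1$ columns.

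On $\{n\le D<n+1\}$, one of the $N$ observations, say $l$, has $\|X_l\|\ge n-1$. There the joint density of $(X_i)_{i\in\mathcal I\cup\{l\}}$ is at most
$$Ce^{-cn}\prod_{i\in\mathcal I\cup\{l\}}\ \prod_{j'\le k}e^{-c|X_{ij'}|}.$$
Under the weight $\prod_ie^{-c|v_i|}$ on $\mathbb R^m$, the $\delta$-neighborhood of a subspace of dimension at most $p-1$ has mass at most $C\delta^{m-p+1}$. Integrating column $j$ first therefore gives the bound $Ce^{-cn}\{(n+1)\varepsilon\}^{m-p+1}$. Sum over $n$, $l$, $j$ and $\mathcal I$. ∎

**Proof of Theorem 1, part 2.** Write $\alpha=m-p+1$ and take $\nu_0<2/r^2$. Since $L\ge0$, comparing (1) at $\tilde\theta$ and $\theta_*$ gives
$$
\nu\|\tilde\theta-\theta_*\|^2\le2L(\theta_*)\le CND. \tag{11}
$$
Thus $\|\tilde\theta-\theta_*\|>t$ implies $\nu\le CND/t^2$.

By Markov's inequality for $D^{\alpha/2}$, the event $CND/t^2>\nu_0$ has probability at most $CN^Ct^{-\alpha}$. Outside that event, Lemmas B.1 and B.2 place $m$ observations within $CN^{3/2}D/t$ of a hyperplane. Lemma B.3 completes the proof. ∎

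## Appendix C: Proofs of the Lower Bounds

Here $N$ is fixed and constants may depend on it. We repeatedly use a standard consequence of convexity. If convex functions converge uniformly near the minimizer of a strictly convex function, then their minimizers eventually exist and converge to it.

### Proof of Theorem 1, part 1

**Step 1: A limiting data set.** Take a configuration with Wald value $W>\kappa$. We may assume that its size is exactly $m$. To see this, append to the associated one-covariate regression observations with label $1$ and covariate $S\to\infty$. Their loss and its first two derivatives vanish uniformly near the original fit, so the Wald statistic converges to the original one. Fix a large $S$ and use the new fitted margins.

Put $s_i^0=y_iz_i$. Let $s^\perp=s^0$ if $d=0$, and let $s^\perp$ be $s^0$ minus its $w$-weighted mean if $d=1$. Then $W=\sum_iw_i(s_i^\perp)^2$. The subspace
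$$
\mathcal V=\Big\{v\in\mathbb R^m:\ \sum_iy_iq_iv_i=0,\ \ \sum_iw_is_i^\perp v_i=0\Big\}
$$
has dimension at least $m-2\ge p-1$. It does not contain $s^0$, and it contains the vector of ones if $d=1$.

Choose $p-1$ independent columns in $\mathcal V$, the first being the vector of ones if $d=1$. Call the resulting matrix $U^0$. Let $\eta_i^0\in\mathbb R^{k-1}$ be its $i$th row without the intercept entry.

The logit regression of $y_i$ on $(s_i^0,\eta_i^0)$ has full rank. Its score vanishes at intercept zero and slope $e_1$. Let $L_0$ be its profile loss and $H_0=\nabla^2L_0(e_1)$. The second condition defining $\mathcal V$ gives
$$
H_0e_1=We_1. \tag{12}
$$

**Step 2: Penalized fits to the limiting data.** Let $A_\infty$ be positive semidefinite with $A_\infty e_1=\varpi e_1$, and let $\tilde\beta$ minimize $L_0(\beta)+\beta'A_\infty\beta/2$. If $\tilde\beta\ne e_1$, convexity gives
$$
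0>L_0(e_1)-L_0(\tilde\beta)\ge-\tilde\beta'A_\infty(e_1-\tilde\beta).
$$
Hence $\varpi\tilde\beta_1>\tilde\beta'A_\infty\tilde\beta\ge0$. In all cases, therefore, $\tilde\beta_1>0$.

Put $\mu_0=\kappa/(W-\kappa)$, and let $\beta_*$ be $\theta_*$ with its first coordinate replaced by zero. We need $\tilde\beta_1>0$ when the penalty is centered at $\beta_*$, for $A_\infty=\varpi e_1e_1'$ and for $A_\infty=\mu_0H_0$.

In the first case the centering has no effect. In the second, replacing every $\eta_i^0$ by $\varepsilon\eta_i^0$ is equivalent, after rescaling the last $k-1$ coefficients, to replacing $\beta_*$ by $\varepsilon\beta_*$. By continuity, $\tilde\beta_1>0$ for small $\varepsilon$. Make this replacement, which preserves (12). Take $\varepsilon$ and a number $\chi>0$ small enough that the points $(0,\eta_i^0)$ and $\chi e_1$ lie in an open ball about the origin on which $f$ is bounded below.

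**Step 3: An event of the required probability.** Write $X_i=(\zeta_i,\eta_i)$ with $\zeta_i$ scalar. Put $u_i=(1,\eta_i)$ if $d=1$ and $u_i=\eta_i$ if $d=0$, and let $U$ have rows $u_1,\dots,u_m$. Define the event $F(\rho,t)$ by the following conditions.

- For $i\le m$: $Y_i=y_i$ and $\|\eta_i-\eta_i^0\|\le\rho$.
- $(\zeta_1,\dots,\zeta_m)'=s/t+U\gamma$, where $\|\gamma\|\le\rho$, $\|s-s^0\|\le\rho$ and $U'(s-s^0)=0$.
- For $i>m$: $Y_i=1$ and $\|X_i-\chi e_1\|\le\rho$.

For small $\rho$, the singular values of $U$ are bounded away from zero. Given $U$, the permitted vectors $(\zeta_1,\dots,\zeta_m)$ form a translate of the orthogonal product of a $(p-1)$-dimensional ellipsoid and an $(m-p+1)$-dimensional ball of radius $\rho/t$. The density and the label probabilities are bounded below. Hence, for fixed small $\rho$ and large $t$,
$$
P\{F(\rho,t)\}\ge c_\rho\,t^{-(m-p+1)}. \tag{13}
$$

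It remains to show that $\liminf\tilde\theta_1/t>0$ along every sequence of samples in $F(\rho,t)$ with $\rho\to0$ and $t\to\infty$. Arguing by contradiction, this yields fixed small $\rho,c>0$ such that $\tilde\theta_1\ge ct$ on $F(\rho,t)$ for all large $t$. The result then follows from (13).

**Step 4: The MLE along such a sequence.** Let $\gamma_\eta$ be the last $k-1$ entries of $\gamma$. Substitute $\theta=G\beta$, where
$$
\theta_1=t\beta_1,\qquad\theta_{2:k}=\beta_{2:k}-t\beta_1\gamma_\eta .
$$
If $d=1$, also write the intercept as $a-t\beta_1\gamma_1$. The linear predictors become
$$da+\beta_1\,t(\zeta_i-u_i'\gamma)+\eta_i'\beta_{2:k}.$$
The coefficient of $\beta_1$ tends to $s_i^0$ for $i\le m$, and to $+\infty$ for $i>m$. The loss and its first two derivatives therefore converge to those of Step 1, locally uniformly on $\{\beta_1>0\}$. Thus $\mathcal E$ eventually holds, and
$$
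G^{-1}\hat\theta\to e_1,\qquad G'HG\to H_0,\qquad G/t\to e_1e_1',\qquad G^{-1}\theta_*\to\beta_* .
$$
By (12), it follows that
$$
b/t\to e_1,\qquad H^{-1}/t^2\to e_1e_1'/W,\qquad\|b\|_H=O(1). \tag{14}
$$

**Step 5: The selected penalty.** First let $A=H$. Then $\mu_{\max}\to\infty$, and (8) and (14) give $\hat\mu/(1+\hat\mu)\to\kappa/W$. Hence $\hat\mu\to\mu_0$. In the coordinates $\beta$, the penalized objective converges to that of Step 2 with $A_\infty=\mu_0H_0$. Its minimizer lies in $\{\beta_1>0\}$, so $\tilde\theta_1/t\to\tilde\beta_1>0$.

In the other case of Assumption 2, the limiting covariates span $\mathbb R^k$, so $A$ converges to a positive definite matrix $A^0$. The value $\mu=\mu_0W/(A^0_{11}t^2)$ is eventually feasible. At this value,
$$G'(H+\mu A)G\to H_0+\mu_0We_1e_1'.$$
By (12), $B_\mu b/t\to e_1/(1+\mu_0)$ and $(H+\mu A)^{-1}/t^2\to e_1e_1'/\{W(1+\mu_0)\}$. Therefore
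$$
\hat R_\kappa(\mu)/t^2\to1-(1-\kappa/W)^2<1 .
$$
On the other hand, if $t^2\mu\to\infty$, then
$$\|B_\mu b\|\le\{\mu\,\iota_{\min}(A)\}^{-1/2}\|b\|_H=o(t),$$
so $\liminf\hat R_\kappa(\mu)/t^2\ge1$. Hence $t^2\hat\mu$ is bounded.

Along any subsequence on which $t^2\hat\mu$ converges, $\hat\mu\,G'AG\to\varpi e_1e_1'$ for some $\varpi\ge0$. Step 2 again gives a positive limit for $\tilde\theta_1/t$. ∎

### Proof of Proposition 1

Use Step 1 with $d=1$ and $m=k+2$. Assign the observations with $y_i=1$ to category 1, and the $n\le m-1$ observations with $y_i=-1$ to category 2. Their limiting positions are $(0,\eta_i^0)$. Place the other observations within distance $\rho$ of the following points.

- One observation of category 2 is at $-\chi e_1$. Let $\bar X$ be the mean of the $n+1$ limiting positions in category 2. Its first coordinate is negative.
- For each $j\ge3$, there are $n+1$ observations of category $j$ at $\bar X$.
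- Any remaining observations are in category 1, at $\chi e_1$.

This requires at most $(J-1)m+1$ observations, and (13) holds with exponent 2.

Apply the substitution of Step 4 to the coefficients of category 1 only. On $\{\beta_1>0\}$, the observations at $\chi e_1$ drop out of the limiting loss. Those at $-\chi e_1$ and $\bar X$ contribute a multinomial loss over categories $2,\dots,J$. We check the three properties of the limiting loss used above.

*Stationarity.* Give category 1 the predictor $s_i^0+\log(J-1)$ and all other categories the predictor zero. The stacked slope is then $e_1$. For $i\le m$, category 1 has probability $\sigma(s_i^0)$, so its score vanishes by Step 1. Using these score equations, the score of category $j\ge2$ reduces to
$$
\sum_{Y_i=j}x_i-\frac1{J-1}\sum_{Y_i\ne1}x_i ,
$$
evaluated at the limiting positions. This is zero, because categories $2,\dots,J$ have equal sizes and equal means.

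*Nonsingularity.* A null direction of the Hessian must leave every predictor unchanged for $i\le m$. By full rank, it can involve only the first slopes of categories $2,\dots,J-1$. The observation at $-\chi e_1$ forces these to vanish as well.

*Equation (12).* Consider the direction that changes the predictor of category 1 by $s^\perp$. Its Hessian inner product with the coordinate $\beta_1$ is $W$. With any other coordinate, the inner product is a multiple of $\sum_iw_is_i^\perp v_i$, where $v$ is zero or a column of $U^0$. These sums vanish, so (12) holds for the profile Hessian.

In Step 2, multiply all limiting positions by $\varepsilon$, which rescales every slope except $\beta_1$. Steps 2–5 then apply as written. The last assertion follows from $\omega_5>1$. ∎

## Appendix D: Proofs of Theorem 2 and Proposition 2

**Proof of Theorem 2.** Part 1 follows from part 1 of Theorem 1 with $m=p+1$.

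For part 2, apply part 2 of Theorem 1 with $m=p+2$. This gives
$$
E\|\tilde\theta-\theta_0\|^{5/2}\le CN^C. \tag{15}
$$
Let $\vartheta_0$ be the true parameter and $\bar S=N^{-1}\nabla\ell(\vartheta_0)$. On the unit ball around $\vartheta_0$,
$$
\frac1N\sum_i\sigma'\{(1+\|\vartheta_0\|)\|x_i\|\}\,x_ix_i'\ \le\ \frac1N\nabla^2\ell\ \le\ \frac1{4N}\sum_ix_ix_i' .
$$
Both bounds are i.i.d. averages with positive definite means and finite moments of all orders. The average $\bar S$ has mean zero and finite moments of all orders.

Let $\mathcal G$ be the event that $c_1I\le N^{-1}\nabla^2\ell\le c_2I$ on this ball and $\|\bar S\|\le c_1/4$. For suitable $c_1,c_2>0$, the Marcinkiewicz–Zygmund and Markov inequalities give $P(\mathcal G^c)=O(N^{-j})$ for every $j$.

On $\mathcal G$, strong convexity implies that $\mathcal E$ holds and $\|\hat\vartheta-\vartheta_0\|\le\|\bar S\|/c_1\le1/4$. The eigenvalues of $H$ lie in $[c_1N,c_2N]$, so $\mu_{\max}\|A\|\le C$. The gradient of the penalized objective at $\hat\vartheta$ is thus bounded, and strong convexity gives
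$$
\sup_{0\le\mu\le\mu_{\max}}\|\hat\theta_\mu-\hat\theta\|\le C/N\quad\text{on }\mathcal G. \tag{16}
$$
The variables $N\|\bar S\|^2$ are uniformly integrable, and $\sqrt N(\hat\theta-\theta_0)$ is asymptotically normal with mean zero and covariance $\Sigma$. Hence
$$N\,E(\|\tilde\theta-\theta_0\|^2\,1_{\mathcal G})\to\mathrm{trace}(\Sigma).$$
By (15) and Hölder's inequality, the contribution of $\mathcal G^c$ is at most $CN^CP(\mathcal G^c)^{1/5}\to0$.

For $A=I$, (16) shows that $N$ times the oracle risk is at least $\mathrm{trace}(\Sigma)+o(1)$. The fixed choice $\mu_{\max}$ attains this limit, because (11) with $\nu=2/r^2$ gives the analogue of (15). This proves the statement about the ratio. ∎

**Proof of Proposition 2.** We begin with the upper bound. If $\hat\mu>0$, then $\nu\ge2\min_jg_j/r^2$. By (11), $\|\tilde\theta-\theta_*\|^2\le CND$, and Markov's inequality handles this case.

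If $\hat\mu=0$, comparing (8) at zero and at a positive grid point gives $\iota_{\min}(H)\|b\|^2\ge2\kappa$. Redefine $\nu=2\kappa/\|b\|^2$. Then (7), and hence (6), holds with $2\kappa$ in place of $\kappa$. Also $\nu\|\tilde\theta-\theta_*\|^2=2\kappa$, which replaces (11). The rest of Appendix B applies unchanged.

For the lower bound, use Appendix C with $W>2\kappa$. By (8) and (14), $\hat R_\kappa(0)/t^2\to2\kappa/W<1$. Since $\mu_{\max}\to\infty$, we have $\hat R_\kappa(g_j\mu_{\max})/t^2\to1$ for each $j$. Thus $\tilde\theta=\hat\theta$ eventually, and $\tilde\theta_1/t\to1$.

The statements for $\kappa=1$ follow from Lemma 1, which gives $\omega_5<2<\omega_{6+d}$. ∎
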